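\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}

\newcommand{\DACQ}{\textsf{Diverse-ACQ}}
\newcommand{\Dsum}{\textsf{Diverse}$_{\mathsf{sum}}$\textsf{-ACQ}}
\newcommand{\Dmin}{\textsf{Diverse}$_{\mathsf{min}}$\textsf{-ACQ}}
\newcommand{\RSS}{\textsc{Regular Subset Sum}}
\newcommand{\poly}{\mathit{poly}}
\newcommand{\st}{\mathit{st}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\problembox}[3]{\begin{center}\fbox{\parbox{.9\textwidth}{%
{\centering #1\par}\smallskip Input: #2\par\smallskip Question: #3}}\end{center}}

\title{Diversity of Answers to Acyclic Conjunctive Queries:\\
Faster Algorithms and Conditional Lower Bounds}
\author{Claude}
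\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When a query has too many answers to inspect, one may ask for $k$ distinct
answers that are far apart in Hamming distance. For acyclic conjunctive queries
with $m$ free variables over relations of size at most $N$, and any
polynomial-time aggregator of the pairwise distances, Merkl, Pichler and Skritek
solve this problem in time $N^{2k}(m+1)^{k(k-1)}$, up to a polynomial factor. We
lower this to its square root, $N^{k}(m+1)^{k(k-1)/2}$. Unless satisfiability of
Boolean formulas with $\nu$ variables is decidable in time
$2^{(1-\varepsilon)\nu}$ times a polynomial, the exponent of $N$ is optimal, and
the exponent of $m$ is optimal up to an additive constant, even over a fixed
database. For the sum of the distances and any fixed database, we reduce the
dependence on $k$ from $2^{O(k^2)}$ to $2^{O(\sqrt k)}$. We also prove that this
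problem is $\np$-complete over a suitable fixed database, which answers an open
question. The exponent $1/2$ of $k$ cannot be lowered unless \textsc{3-SAT} with
$q$ clauses is decidable in time $2^{O(q^{1-\varepsilon})}$ for some
$\varepsilon>0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A computational problem often has far more solutions than anyone can look at.
Query answering is a typical case: a short acyclic conjunctive query (ACQ) may
have exponentially many answers, most of which resemble each other. A few answers
that differ substantially are then more informative than the full list. This
point of view is well established in constraint programming~\cite{HHOW05} and in
parameterized graph algorithms~\cite{BFJ22,DM24}.

Merkl, Pichler and Skritek~\cite{MPS25} studied the exact complexity of this task
for conjunctive queries. The distance $\Delta(\gamma,\gamma')$ of two answers is
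the number of free variables on which they differ. A fixed polynomial-time
computable \emph{aggregator} $f$ turns the pairwise distances of $k$ answers into
their diversity
$\delta(\gamma_1,\dots,\gamma_k)=f\big((\Delta(\gamma_i,\gamma_j))_{i<j}\big)$.
The resulting problem reads as follows.

\problembox{\DACQ}{A database $I$, an ACQ $Q$, an integer $k\ge2$ in unary, and a
threshold $d$.}{Does $Q$ have $k$ distinct answers over $I$ whose diversity is at
least $d$?}

\noindent
We write \Dsum{} and \Dmin{} if $f$ is the sum or the minimum. Throughout, $N$ is
the size of the largest relation of $I$, $m$ is the number of free variables of
$Q$, and $K=\binom k2$.

The main algorithm of~\cite[Section~3.1.1]{MPS25} solves \DACQ{} in time
\begin{equation}\label{eq:old}
N^{2k}\cdot(m+1)^{2K}\cdot\poly(|Q|,k).
\end{equation}
It is accompanied by a $\mathsf W[1]$-hardness proof in combined complexity,
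which does not determine either exponent. For query complexity, where the
database is fixed, both fixed-parameter tractability and $\np$-hardness are left
open in~\cite[Section~6]{MPS25}. For the sum, the bound is
$N^{2k}2^{k(k-1)}\poly(|Q|,k)$, and the query complexity is polynomial if an
answer may be selected repeatedly~\cite[Section~3.1.3]{MPS25}. The authors single
this out as the only one of their results that is sensitive to duplicates.

Later work on diverse query answers has obtained efficient algorithms by changing
the problem: by passing to ultrametrics~\cite{AMPR24}, to volume-based
measures~\cite{AMPR25}, or to approximation~\cite{AEH24}. The closest exact
result that we know of is due to Shida et al.~\cite{SPK24}. They select diverse
strings from a directed acyclic graph, which corresponds to a path-shaped query,
and their dynamic program already depends on only the $k$-th power of the size of
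the graph. A path, however, never requires merging two tables of distance
vectors, and this operation is the expensive one in~\eqref{eq:old}.

Our aim is to find the right exponents for general ACQs. The conditional lower
bounds use one of two hypotheses, which are discussed in
Section~\ref{sec:prelim}.
\begin{itemize}
\item[(H1)] There is no $\varepsilon>0$ such that satisfiability of arbitrary
Boolean formulas $F$ with $\nu$ variables can be decided in time
$2^{(1-\varepsilon)\nu}|F|^{O(1)}$.
\item[(H2)] There is no $\varepsilon>0$ such that \textsc{3-SAT} with $q$ clauses
can be decided in time $2^{O(q^{1-\varepsilon})}$.
\end{itemize}

\paragraph{Summary of results.}
\begin{itemize}
\item For every aggregator, we solve \DACQ{} in time
$N^k(m+1)^K\poly(|Q|,k,\log N)$ (Theorem~\ref{thm:alg}). This halves both
exponents in~\eqref{eq:old}.

\item Under (H1), for every fixed $k\ge3$, a running time $O(N^a|Q|^b)$ for
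\Dmin{} requires $a\ge k$ and $b\ge K-1$. In fact, the product $N^k|Q|^{K-1}$
cannot be improved polynomially under any polynomial relation between $N$ and
$|Q|$, nor over a certain fixed database (Theorem~\ref{thm:lower}). In
particular, (H1) excludes fixed-parameter tractability in query complexity.

\item Over every fixed database, we solve \Dsum{} in time
$2^{O(\sqrt k)}\poly(|Q|)$ (Theorem~\ref{thm:sumalg}). Over a certain fixed
database, the problem is $\np$-complete, and (H2) excludes time
$2^{O(k^{1/2-\varepsilon})}\poly(|Q|)$ (Theorem~\ref{thm:sumhard}). This answers
the question of $\np$-hardness. It also shows that the sensitivity to duplicates
is inherent unless $\mathsf P=\np$.

\item In combined complexity, we decide \Dsum{} in time
$N^k2^{O(\sqrt k)}\poly(|Q|,\log N)$, where the exponent of $N$ is optimal under
(H1) (Theorem~\ref{thm:sumcombined}). The algorithms extend to queries with
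negation of bounded treewidth (Corollary~\ref{cor:neg}).
\end{itemize}

\paragraph{Structure.}
Section~\ref{sec:prelim} fixes the notation and provides a lemma shared by the
two main reductions. Arbitrary aggregators are treated in
Section~\ref{sec:general}, the sum in Section~\ref{sec:sum}, and negation in
Section~\ref{sec:neg}. Section~\ref{sec:concl} lists the remaining gaps.

\section{Preliminaries}\label{sec:prelim}

\noindent\emph{Basics.}
Let $[n]=\{1,\dots,n\}$. A conjunctive query has the form
$Q(X)=\exists Y\bigwedge_iA_i$, with atoms $A_i$ over the variables $X\cup Y$.
Its size $|Q|$ counts the occurrences of relation symbols and variables. A
\emph{solution} is an assignment to all variables that maps each atom into the
database. An \emph{answer} is the restriction of a solution to $X$. We write
$\alpha\cong\beta$ if two assignments agree wherever both are defined, and
$\Delta_Z(\alpha,\beta)$ for the number of variables in $Z$ on which they differ.
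Thresholds and values of aggregators are rational numbers.

\medskip\noindent\emph{Acyclicity.}
A \emph{join tree} of $Q$ is a rooted tree on the atoms of $Q$ in which the atoms
containing any given variable form a subtree. A query is acyclic if it has a join
tree, and one can then be found in polynomial time. For a node $t$, let $t(I)$ be
the set of assignments to the variables of $t$ that satisfy this atom. Thus
$|t(I)|\le N$. The solutions of $Q$ correspond bijectively to the choices of one
$\alpha_t\in t(I)$ per node such that $\alpha_t\cong\alpha_c$ for each child $c$
of each node $t$. Let $X_t$ be the set of free variables whose topmost occurrence
is at $t$. These sets partition $X$, so
\begin{equation}\label{eq:add}
\Delta_X(\gamma,\gamma')=\sum_t\Delta_{X_t}(\gamma,\gamma').
\end{equation}

\medskip\noindent\emph{Complexity.}
We work on a RAM on which a domain value fits into a word. The degrees of the
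polynomials written $\poly(\cdot)$ do not depend on $k$.

Lower bounds on exponents have traditionally been derived from the Exponential
Time Hypothesis or its strong version. A refutation of the former has been
announced~\cite{OAI26}, and we use neither. Hypothesis (H1) concerns formulas of
unrestricted shape and size; assumptions of this kind were proposed
in~\cite{AHVW16}. Assumptions like (H2) go back to Stearns and Hunt~\cite{SH90};
see also~\cite{MIT26}. We know of no algorithm that contradicts (H1) or (H2). The
reductions themselves are unconditional.

\medskip\noindent\emph{Conventions for the reductions.}
Let $I_*$ be the fixed database that contains every relation of arity at most
three over $\{0,\dots,9\}$. We rename these ten values when convenient. Let $u$
be a variable and $\varphi$ a function on its possible values. A \emph{probe of
$\varphi$ on $u$} is a new free variable $x$ together with a binary atom
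expressing $x=\varphi(u)$. Unless stated otherwise, only the variables introduced
by probes are free. In every query that we construct, the atoms have arity at
most three and can be ordered so that each shares at most one variable with the
earlier ones. These queries are therefore acyclic and have treewidth at most two.

A $0/1$-valued probe that equals $1$ in $x$ out of $k$ answers contributes
$x(k-x)$ to the sum of their distances. By repeating probes, we can prescribe
these counts.

\begin{lem}\label{lem:balance}
Let $V$ be a finite set, and let $\mu_v\ge1$ and $0\le\tau_v<k/2$ be integers for
$v\in V$. Put
\[
w_v=\Big\lceil\frac{k^2\mu_v}{k-2\tau_v}\Big\rceil
\qquad\text{and}\qquad
\Phi(x)=\sum_{v\in V}w_v\,x_v(k-x_v).
\]
If $x\in\mathbb Z^V$ satisfies $\sum_v\mu_vx_v=\sum_v\mu_v\tau_v$ and $x\ne\tau$,
then $\Phi(x)\le\Phi(\tau)-1$.
\end{lem}

\begin{proof}
We have $w_v(k-2\tau_v)=k^2\mu_v+\eta_v$ with $0\le\eta_v<k\le w_v$. Let
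$\xi=x-\tau$. Since $\sum_v\mu_v\xi_v=0$,
\[
\Phi(x)-\Phi(\tau)=\sum_vw_v\big((k-2\tau_v)\xi_v-\xi_v^2\big)
=\sum_v(\eta_v\xi_v-w_v\xi_v^2).
\]
In the last sum, every term with $\xi_v\neq0$ is a negative integer.
\end{proof}

\section{Diversity under Arbitrary Aggregators}\label{sec:general}

\subsection{Basic Algorithm}\label{sec:basic}

The algorithm of~\cite{MPS25} extends that of Yannakakis~\cite{Yan81} to
$k$-tuples of assignments annotated with distance vectors. It combines two tables
entry by entry. We avoid this by the standard technique of evaluating a
generating polynomial and interpolating only at the end (see, e.g.,~\cite{LN10}).
Take a variable $z_{ij}$ for each pair $1\le i<j\le k$ and define
\[
P(z)=\sum_{(\gamma_1,\dots,\gamma_k)}\ \prod_{i<j}z_{ij}^{\Delta_X(\gamma_i,\gamma_j)},
\]
where the sum ranges over all $k$-tuples of solutions. The exponent vectors of
the monomials of $P$ are exactly the distance vectors of $k$-tuples of answers.

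\begin{algo}\label{algo:basic}
Given $Q$, $I$, $k$, $d$ and a join tree with root $r$, proceed as follows.
\begin{itemize}
\item \textbf{Evaluation:} For each point $z\in[m+1]^K$, compute bottom-up, for
all nodes $t$ and all $\bar\alpha\in t(I)^k$, the number
\begin{equation}\label{eq:rec}
F_t(\bar\alpha)=\prod_{i<j}z_{ij}^{\Delta_{X_t}(\alpha_i,\alpha_j)}
\cdot\prod_{c\text{ child of }t}\
\sum_{\substack{\bar\beta\in c(I)^k\\ \beta_i\cong\alpha_i\text{ for all }i}}
F_c(\bar\beta).
\end{equation}
Record the value $\sum_{\bar\alpha}F_r(\bar\alpha)$.
\item \textbf{Interpolation:} Compute the polynomial of degree at most $m$ in
each variable that takes the recorded values.
\item \textbf{Finalization:} Accept if it has a monomial whose exponents $d_{ij}$
are all positive and satisfy $f((d_{ij})_{i<j})\ge d$.
\end{itemize}
\end{algo}

\begin{thm}\label{thm:alg}
For every polynomial-time aggregator, \DACQ{} can be decided in time
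\[
N^k\cdot(m+1)^{k(k-1)/2}\cdot\poly(|Q|,k,\log N).
\]
In the positive case, $k$ suitable answers can be computed within the same bound.
\end{thm}

\begin{proof}
By induction, $F_t(\bar\alpha)$ is the sum, over all $k$-tuples $\bar\gamma$ of
solutions of the subtree at $t$ that extend $\bar\alpha$, of
$\prod_u\prod_{i<j}z_{ij}^{\Delta_{X_u}(\gamma_i,\gamma_j)}$, where $u$ ranges
over the subtree. Indeed, once $\bar\alpha$ is fixed, the extensions into the
subtrees of different children are independent. By~\eqref{eq:add}, the recorded
value is $P(z)$. As $P$ has degree at most $m$ in each variable, interpolation
returns $P$, and the algorithm is correct.

All numbers in~\eqref{eq:rec} are at most $N^{k|Q|}(m+1)^{mK}$ and thus have
$\poly(|Q|,k,\log N)$ bits. The inner sum depends only on the restriction of
$\bar\alpha$ to the variables shared by $t$ and $c$. We sort $c(I)^k$ by this
restriction and add up each group once. Each inner sum is then found by binary
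search, so one point $z$ costs $N^k\poly(|Q|,k,\log N)$. We interpolate one
variable at a time. This takes $K(m+1)^{K-1}$ univariate interpolations of degree
at most $m$. Their results are coefficients of partial evaluations of $P$ and
obey the same size bound. Finally, $f$ is evaluated at most $(m+1)^K$ times.

To compute answers, fix an accepting monomial. The recurrence also works if the
$i$-th component at node $t$ is restricted to a list $L_{t,i}\subseteq t(I)$.
When one list is split in half, the coefficient of the monomial is the sum of its
coefficients for the two halves. One further run therefore finds a half for which
it stays positive. After at most $k|Q|\lceil\log_2N\rceil$ runs, all lists are
singletons, and they describe the required $k$ solutions.
\end{proof}

\subsection{Hardness of Further Improvement}\label{sec:lower}

We now show that the product in Theorem~\ref{thm:alg} is necessary under (H1),
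already for the minimum. In this subsection $k$ is a constant, and hidden
constants may depend on $k$ and on the number $\kappa$ below.

\begin{thm}\label{thm:lower}
Assume \textup{(H1)}. Fix $k\ge3$ and $\varepsilon>0$, and let $K=\binom k2$.
\begin{enumerate}
\item Over the database $I_*$, \Dmin{} with this $k$ cannot be decided in time
$O(|Q|^{K-1-\varepsilon})$.
\item For every rational $\kappa>0$, \Dmin{} with this $k$ cannot be decided in
time $O(|Q|^{\kappa k+K-1-\varepsilon})$ on the instances with
$N\le|Q|^\kappa$.
\end{enumerate}
\end{thm}

The proof passes through a version of \textsc{Subset Sum} in which a small
automaton restricts the admissible subsets. Given relations
$G_1,\dots,G_n\subseteq\{0,\dots,9\}\times\{0,1\}\times\{0,\dots,9\}$, call a
word $y\in\{0,1\}^n$ \emph{accepted} if there are states $q_0,\dots,q_n$ with
$(q_{\ell-1},y_\ell,q_\ell)\in G_\ell$ for all $\ell$.

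\problembox{\RSS}{Relations $G_1,\dots,G_n$ as above, and integers
$v_1,\dots,v_n\ge0$ and $T\ge1$.}{Is there an accepted word $y$ with
$\sum_\ell v_\ell y_\ell=T$?}

\noindent
We will split the equation into $k+K-1$ digits. Each of the $k$ answers checks
one digit with the help of the database. The other $K-1$ digits are checked by
the $K$ distances. The difficulty is that a database that is independent of $k$
has too few values to name the pair of answers that is responsible for a digit.
Lemmas~\ref{lem:jobs} and~\ref{lem:dist} overcome this.

The first lemma relates \RSS{} to (H1). It checks consistency by Behrend's
convexity argument~\cite{Beh46}, as Abboud et al.~\cite{ABHS22} do in their
reduction to \textsc{Subset Sum}.

\begin{lem}\label{lem:rss}
If \RSS{} can be decided in time $O(T^{1-\varepsilon}n^c)$ for constants
$0<\varepsilon<1$ and $c$, then \textup{(H1)} fails.
\end{lem}

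\begin{proof}
Let $F$ be a formula with $\nu$ variables. By the theorems of Spira~\cite{Spi71}
and Barrington~\cite{Bar89}, we can compute in polynomial time a list of $L$
\emph{instructions} with the following property. Each instruction reads one
variable and, depending on its value, selects one of two permutations of $[5]$.
The product of the selected permutations is a fixed $5$-cycle if $F$ is true, and
the identity otherwise.

Let $g$ be a constant and $s=\lceil\nu/g\rceil$. After adding dummy variables,
split the variables into $g$ groups of size $s$. Identify the assignments to a
group with $0,\dots,2^s-1$. The word $y$ has a segment
$(y_{\lambda,a})_{0\le a<2^s}$ for each instruction $\lambda$, so $n=L2^s$. The
automaton checks that each segment contains exactly one $1$. The position
$a_\lambda$ of this $1$ is read as an assignment to the group of the variable of
$\lambda$, and the automaton applies the permutation selected by it. It accepts
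if the point $1\in[5]$ has been moved at the end. Ten states suffice: five for
the current point, times two for whether the current segment has had its $1$.

Thus $F$ is satisfiable if and only if some accepted word has
$a_\lambda=a_{\lambda^*}$ for all $\lambda$, where $\lambda^*$ is the first
instruction that reads from the same group as $\lambda$. Put
\[
E_j=\sum_{\lambda\text{ reads from group }j}(a_\lambda-a_{\lambda^*})\quad(j\in[g]),
\qquad
E_{g+1}=\sum_\lambda(a_\lambda^2-a_{\lambda^*}^2).
\]
If $E_1=\dots=E_g=0$, then $E_{g+1}=\sum_\lambda(a_\lambda-a_{\lambda^*})^2$. So
we have to express $E_1=\dots=E_{g+1}=0$. Let $D=L2^s$. As $|E_j|<D$ for
$j\le g$, repeated reduction modulo $D$ shows that this is equivalent to
$\sum_{j=1}^{g+1}D^{j-1}E_j=0$. On accepted words we have
$a_\lambda=\sum_aa\,y_{\lambda,a}$ and $a_\lambda^2=\sum_aa^2y_{\lambda,a}$.
Hence the equation is linear in $y$, with coefficients of absolute value at most
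$2D^{g+2}$. Accepted words contain exactly $L$ ones, so we may add $2D^{g+2}$ to
every coefficient and take $T=2LD^{g+2}$.

The assumed algorithm now decides $F$ in time
$2^{((1-\varepsilon)(1+2/g)+c/g)\nu}|F|^{O(1)}$, where we may take $c\ge1$ to
cover the construction. For large $g$, the coefficient of $\nu$ is less than
$1-\varepsilon/2$.
\end{proof}

Next we turn linear equations into a packing problem whose bins are the $K$ pairs
of answers. A \emph{job system} consists of a capacity $C$ and a set of jobs.
Each job $g$ has a position $\ell(g)\in[n]$ and a symmetric cost function
$c_g\colon\{0,1\}^2\to\{0,\dots,C+1\}$. Given words $y^1,\dots,y^k\in\{0,1\}^n$,
placing $g$ on a pair $\{i,j\}\subseteq[k]$ adds
$c_g(y^i_{\ell(g)},y^j_{\ell(g)})$ to the \emph{load} of this pair. The words are
\emph{feasible} if all jobs can be placed so that no load exceeds $C$. We use
high-order digits to steer jobs into bins. This device is familiar from lower
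bounds for bin packing with few bins; see~\cite{JKMS13} and, for tight bounds for
that problem,~\cite{BDW26}.

\begin{lem}\label{lem:jobs}
Consider equations $\sum_{\ell=1}^na_{\ell,p}y_\ell=A_p$ for $p\in[K-1]$, with
integers $0\le a_{\ell,p}\le W$ and $0\le A_p\le(n+1)W$, where $W\geq1$. One can
compute in polynomial time a system of $(n+1)K$ jobs with capacity
$C=O(Wn^{K+1})$ such that $y^1,\dots,y^k$ are feasible if and only if they are
all equal and satisfy the equations.
\end{lem}

\begin{proof}
Add the redundant equation given by $a_{\ell,K}=-\sum_{p<K}a_{\ell,p}$ and
$A_K=-\sum_{p<K}A_p$. Let
\[
H=1+\sum_{\ell,p}|a_{\ell,p}|+\sum_p|A_p|,\qquad
\Lambda_p=H(n+1)^{p-1},\qquad C=2H(n+1)^K.
\]
For $p\in[K]$ and $\ell\in[n]$, there is an \emph{ordinary job of class $p$} with
position $\ell$. It costs $\Lambda_p+a_{\ell,p}b$ on equal bits $(b,b)$, and
$C+1$ on unequal bits. For each $p\in[K]$ there is also an \emph{anchor} with
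position $1$ and constant cost $C-n\Lambda_p-A_p$. This cost lies in $(C/2,C]$.

Suppose that the words are equal and satisfy the equations. Place anchor $p$ and
the jobs of class $p$ on the $p$-th pair. Then every load equals $C$.

Conversely, take a placement with all loads at most $C$. No ordinary job sees
unequal bits. No two anchors share a pair, so each pair holds exactly one. Let
$n_{p,p'}\le n$ be the number of jobs of class $p'$ on the pair of anchor $p$.
The capacity constraint of this pair implies
\[
\sum_{p'}n_{p,p'}\Lambda_{p'}-n\Lambda_p<H.
\]
The left side is a multiple of $H$ and hence at most $0$. These $K$ left sides
add up to $0$, so each of them is $0$. By uniqueness of the expansion in base
$n+1$, the pair of anchor $p$ holds exactly the jobs of class $p$. In particular,
each pair holds an ordinary job of each position, so all words equal one word
$y$. The capacity constraints now read $\sum_\ell a_{\ell,p}y_\ell\le A_p$ for
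$p\in[K]$. Summed over $p$, both sides are $0$. Hence all of them are equalities.
\end{proof}

The central step is to express loads by Hamming distances over $I_*$.

\begin{lem}\label{lem:dist}
Let $k\ge3$. From a system of $J\ge1$ jobs with capacity $C\ge1$, one can
construct an integer $d>0$ and a conjunction $\chi$ over $I_*$ of size $O(J^2C)$,
in time nearly linear in this bound, with the following properties. The
conjunction consists of disjoint trees of binary atoms, rooted at bound variables
$y_1,\dots,y_n$. Words $y^1,\dots,y^k$, read as assignments to these variables,
are feasible if and only if they extend to $k$ solutions of $\chi$ whose pairwise
distances on the free variables are at least $d$.
\end{lem}

\begin{proof}
\emph{Construction.}
Apply Lemma~\ref{lem:balance} to the set $V=[4]$ of \emph{roles}, with all
$\mu_v=1$ and
\[
\tau=(1,\ 1,\ \lfloor k/2\rfloor-1,\ \lceil k/2\rceil-1).
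\]
These entries sum to $k$ and lie in $[0,k/2)$. We obtain $w_1,\dots,w_4$ and
$\Phi$. Put
\[
Z=k!\,J,\qquad E=4(C+1),\qquad M=(Z+1)KE.
\]
There are $Z$ \emph{blocks} $(g,\pi)$, one for each job $g$ and each permutation
$\pi$ of $[k]$. The cost function $c$ of the block is $c_g$ if $\pi$ is the
identity, and zero otherwise. The block has its own variable $u$ with the six
values $(1,0),(1,1),(2,0),(2,1),3,4$, whose roles are $1,1,2,2,3,4$. An atom on
$y_{\ell(g)}$ and $u$ says that $y_{\ell(g)}$ is a bit $b$ and that
$u\in\{(1,b),(2,b),3,4\}$. We attach two kinds of probes to $u$.
\begin{itemize}
\item For each role $v$, there are $Mw_v$ probes of the indicator function of $v$.
\item There are $E$ further probes. For each $(b,b')\in\{0,1\}^2$, exactly
$c(b,b')$ of them use the map that sends $(2,b')$ to $(1,b)$ and fixes the other
five values. The rest use the identity.
\end{itemize}
The total size is $O(ZM)=O(J^2C)$.

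In each block, $k$ solutions induce a role map $\rho\colon[k]\to[4]$. Call $\rho$
\emph{regular} if each role $v$ occurs exactly $\tau_v$ times. For regular
$\rho$, define
\[
h_\rho(i,j)=
\begin{cases}
M(w_{\rho(i)}+w_{\rho(j)})+E&\text{if }\rho(i)\ne\rho(j),\\
0&\text{otherwise.}
\end{cases}
\]
Under a regular map, two solutions with the same role have role $3$ or $4$, so
they agree on $u$. The block therefore contributes exactly $h_\rho(i,j)$ to the
distance of solutions $i$ and $j$, with one exception. For the unique pair with
roles $1$ and $2$, it contributes
$h_\rho(i,j)-c(y^i_{\ell(g)},y^j_{\ell(g)})$.

The number $\Theta=\sum_{i<j}h_\rho(i,j)$ is the same for all regular $\rho$. It
is a positive multiple of $E$ and at least $M\Phi(\tau)$. As $K$ divides $k!$,
the number $h=Z\Theta/K$ is also a positive multiple of $E$. We set $d=h-C>0$.

\smallskip\noindent\emph{From a placement to solutions.}
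If $g$ is placed on $\{i,j\}$, choose a regular $\rho$ with $\rho(i)=1$ and
$\rho(j)=2$. Use the role map $\rho\circ\pi$ in block $(g,\pi)$. Together with
the words, these maps determine $k$ solutions. By symmetry,
$\sum_\pi h_{\rho\circ\pi}(i',j')=k!\,\Theta/K$ for every pair $\{i',j'\}$. So
the distance of each pair is $h$ minus its load, which is at least $d$.

\smallskip\noindent\emph{From solutions to a placement.}
Suppose that all distances are at least $d$. A block with role counts $x$
contributes at most $M\Phi(x)+KE$ to the sum of all distances. If some role map
were not regular, Lemma~\ref{lem:balance} would bound this sum by
\[
M(Z\Phi(\tau)-1)+ZKE=ZM\Phi(\tau)-KE\le Kh-KE<Kd,
\]
which is impossible. Hence all role maps are regular. Place each job $g$ on the
pair with roles $1$ and $2$ in block $(g,\mathrm{id})$. Let $h_{ij}$ be the sum
of $h_\rho(i,j)$ over all blocks. The distance of $i$ and $j$ is $h_{ij}$ minus
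their load. Thus $h_{ij}\ge d>h-E$. Since $h_{ij}$ and $h$ are multiples of $E$,
we get $h_{ij}\ge h$. But $\sum_{i<j}h_{ij}=Z\Theta=Kh$, so every $h_{ij}$ equals
$h$. Consequently, every load is at most $h-d=C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We treat part~1 as the case $\kappa=0$. Put $e=\kappa k+K-1$, and suppose that
there is an algorithm with running time $O(|Q|^{e-\varepsilon})$, where we may
take $\varepsilon<1$. Consider an instance of \RSS. We may assume $v_\ell\le T$,
since otherwise we can forbid $y_\ell=1$ in $G_\ell$ and set $v_\ell=0$. Let
$W=\lceil(T+1)^{1/e}\rceil$ and $B=\lceil W^\kappa\rceil$, so that
$W^{K-1}B^k>T$.

\smallskip\noindent\emph{Splitting into digits.}
We guess carries in the usual way (cf.~\cite{ALW14}). Use a mixed radix system
with $K-1$ digits of base $W$ and, if $\kappa>0$, $k$ digits of base $B$. Let
$B_1,\dots,B_r$ be the bases, and let $v_{\ell,j}$ and $T_j$ be the digits of
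$v_\ell$ and $T$. A word $y$ satisfies $\sum_\ell v_\ell y_\ell=T$ if and only if
there are carries $c_0,\dots,c_r\in\{0,\dots,n\}$ with $c_0=c_r=0$ and
\begin{equation}\label{eq:digits}
\sum_\ell v_{\ell,j}\,y_\ell=T_j+B_jc_j-c_{j-1}\qquad(j\in[r]).
\end{equation}
We try all $n^{O(1)}$ choices of carries and skip those with a negative right
side. The $j$-th right side is at most $(n+1)B_j$. For each choice, apply
Lemmas~\ref{lem:jobs} and~\ref{lem:dist} to the $K-1$ equations of base $W$. This
yields a threshold $d$ and a conjunction $\chi$ of size $Wn^{O(1)}$.

\smallskip\noindent\emph{The case $\kappa=0$.}
Let $Q$ have the body $\chi\wedge\bigwedge_\ell G_\ell(u_{\ell-1},y_\ell,u_\ell)$
with new variables $u_0,\dots,u_n$. This is an ACQ over $I_*$. By the two lemmas,
it has $k$ answers at pairwise distance at least $d$ if and only if some accepted
word satisfies~\eqref{eq:digits}. Such answers are distinct because $d>0$.

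\smallskip\noindent\emph{The case $\kappa>0$.}
Write the $k$ equations of base $B$ as $\sum_\ell b_{\ell,i}y_\ell=R_i$ for
$i\in[k]$. Extend the database by relations $G'_\ell$ that consist of the triples
\[
\big((i,\sigma,q),\ y,\ (i,\sigma',q')\big)\quad\text{with}\quad
i\in[k],\quad(q,y,q')\in G_\ell,\quad0\le\sigma\le\sigma'=\sigma+b_{\ell,i}y\le R_i.
\]
We also require $\sigma=0$ if $\ell=1$, and $\sigma'=R_i$ if $\ell=n$. These
relations have size $O(nB)$. Every solution of
$\psi=\bigwedge_\ell G'_\ell(u_{\ell-1},y_\ell,u_\ell)$ carries one \emph{label}
$i$. The words of the solutions with label $i$ are exactly the accepted words
that satisfy the $i$-th equation.

Let $m_0$ be the number of free variables of $\chi$. Let $Q$ consist of
$\chi\wedge\psi$ and $m_0+1$ probes of the label on $u_0$. Two solutions have
distance at least $d+m_0+1$ if and only if their labels differ and their distance
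within $\chi$ is at least $d$. So $k$ solutions reach this threshold only if they
use all $k$ labels and share one word that satisfies the equations of base $W$.
This word is then accepted and satisfies all of~\eqref{eq:digits}. Conversely,
every such word extends to $k$ solutions that reach the threshold. Finally, we
add probes of a constant function until $N\le|Q|^\kappa$. As $N=O(nW^\kappa)$, we
still have $|Q|\le Wn^{O(1)}$.

\smallskip\noindent\emph{Running time.}
Up to factors polynomial in $n$ and $\log T$, building all instances takes time
$W+B=O(T^{1/2})$, since $e\ge3\kappa+2$. Solving them takes time
$W^{e-\varepsilon}n^{O(1)}=O(T^{1-\varepsilon/e})\,n^{O(1)}$. By
Lemma~\ref{lem:rss}, this contradicts (H1).
\end{proof}

A running time $O(N^a|Q|^b)$ thus requires $b\ge K-1$ by part~1, and $a\ge k$ by
part~2 with $\kappa\to\infty$. Ordinary \textsc{Subset Sum} is the special case
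of \RSS{} in which every word is accepted. Hence Theorem~\ref{thm:lower} also
holds if (H1) is replaced by the assumption that, for every $\varepsilon>0$,
\textsc{Subset Sum} has no $T^{1-\varepsilon}n^{O(1)}$-time algorithm.

\section{Diversity under the Sum Aggregator}\label{sec:sum}

\subsection{A Subexponential Algorithm in Query Complexity}

For the sum, individual distances matter only because the answers must be
distinct. The algorithm of~\cite{MPS25} keeps one bit per pair for this purpose.
We group equal partial answers instead, and we remember only the size of each
group and the ways in which it can be continued. Over a fixed database, this
information is a partition of the integer $k$ with a constant number of colors.

Order the children of each node of the join tree. The \emph{piece} $S=(t,j)$
consists of the node $t$ and the complete subtrees of its first $j$ children. Let
$X_S=\bigcup_{u\in S}X_u$. As in the subset construction for tree automata, we
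define the \emph{state} of an assignment $\beta$ to $X_S$ by
\[
\st_S(\beta)=\{\alpha\in t(I):\text{some solution of the atoms in $S$ extends
both $\alpha$ and $\beta$}\}.
\]
Each piece has at most $s=2^N$ states. We call $\beta$ \emph{live} if its state
is nonempty. The live assignments of the whole tree are the answers to $Q$.

For $j\ge1$, the piece $S=(t,j)$ splits into $S'=(t,j-1)$ and the complete
subtree $S''$ of the $j$-th child. The set $X_S$ is the disjoint union of
$X_{S'}$ and $X_{S''}$. Every variable shared by the atoms of $S'$ and $S''$
occurs both in $t$ and in that child. Therefore
\begin{equation}\label{eq:state}
\st_S(\beta'\cup\beta'')=\{\alpha\in\st_{S'}(\beta'):
\alpha\cong\alpha''\text{ for some }\alpha''\in\st_{S''}(\beta'')\}.
\end{equation}

A \emph{sample} for $S$ is a multiset of $k$ live assignments to $X_S$. Its
\emph{value} is the sum of its $K$ pairwise distances. The \emph{profile} of a
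multiset of assignments is the multiset of the pairs (state, multiplicity), with
one pair for each distinct member.

Let $M'$ and $M''$ be samples for $S'$ and $S''$. A \emph{pairing} is a matrix of
nonnegative integers whose rows and columns are the distinct members of $M'$ and
$M''$, and whose row and column sums are their multiplicities. We identify it
with the multiset in which $\beta'\cup\beta''$ occurs as often as the entry
$(\beta',\beta'')$ says. Every sample for $S$ is a pairing of its two
projections, and its value is the sum of their values.

\begin{algo}\label{algo:sum}
Process the pieces bottom-up. Store assignments together with their states.
\begin{itemize}
\item \textbf{Initialization:} For a piece $(t,0)$, store all samples.
\item \textbf{Merging:} For a piece that splits into $S'$ and $S''$, go through
all pairs of a stored sample for $S'$ and a stored sample for $S''$. For each
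pair, compute one pairing of each attainable profile, and discard the pairings
that contain the empty state. Among all samples so obtained, store one of maximum
value for each profile.
\item \textbf{Finalization:} Accept if some stored sample for the whole tree has
value at least $d$ and all multiplicities equal to $1$. Output this sample.
\end{itemize}
\end{algo}

\begin{thm}\label{thm:sumalg}
Algorithm~\ref{algo:sum} decides \Dsum{}, and computes $k$ suitable answers in
the positive case, in time $2^{O(\sqrt{2^Nk})}\poly(|Q|)$. Over every fixed
database, this is $2^{O(\sqrt k)}\poly(|Q|)$.
\end{thm}

We need two lemmas. The first is a classical estimate for colored partitions.

\begin{lem}\label{lem:part}
Let $p_c(k)$ be the number of multisets over $[c]\times\{1,2,\dots\}$ whose
second components sum to at most $k$. Then $p_c(k)\le\exp(\pi\sqrt{2ck/3})$.
\end{lem}

\begin{proof}
For $\theta>0$ we have
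$p_c(k)e^{-\theta k}\le\prod_{b\ge1}(1-e^{-\theta b})^{-c}$. The logarithm of the
product is $c\sum_{j\ge1}\frac1{j(e^{j\theta}-1)}\le\frac{c\pi^2}{6\theta}$. Now
take $\theta=\pi\sqrt{c/(6k)}$.
\end{proof}

Two samples can have $k!$ pairings, so we cannot afford to list them.

\begin{lem}\label{lem:pair}
Given samples $M'$ and $M''$, one pairing of each attainable profile can be
computed in total time $2^{O(\sqrt{sk})}\poly(|Q|)$.
\end{lem}

\begin{proof}
Fix an order of the rows and fill the matrix row by row, starting from the zero
matrix. The \emph{residual} of a row or column is its prescribed sum minus its
current sum. There are two kinds of moves. We may write a positive integer into a
zero cell of the current row, provided that it exceeds neither the residual of
the row nor that of the column. If the current row has residual zero, we may
leave it and go on to the next one. When all rows have been left, the columns are
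full as well, because both totals are $k$. The matrices reached at that point are
exactly the pairings.

Call a column \emph{marked} if it has a positive entry in the current row. The
\emph{summary} of a partial filling consists of
\begin{enumerate}
\item the index and the residual of the current row,
\item the multiset of triples (state, mark, residual) of the columns with
positive residual, and
\item the multiset of pairs $(\st_S(\beta'\cup\beta''),a)$, one for each cell
$(\beta',\beta'')$ with a positive entry $a$.
\end{enumerate}
Suppose that two partial fillings have the same summary. Then there is a
bijection between their columns of positive residual that preserves state, mark
and residual. It carries moves to moves. By~\eqref{eq:state}, corresponding moves
again lead to equal summaries. A search that keeps and expands only one filling
per summary therefore reaches every reachable summary.

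For a complete filling, the third component is its profile. There are at most
$(k+1)^2p_{2s}(k)p_s(k)$ summaries and at most $k^2+1$ moves from each filling.
Lemma~\ref{lem:part} gives the time bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sumalg}]
We show by induction that, for every sample $M$ for a piece, some stored sample
has the same profile and at least the same value. This is clear for $(t,0)$.
Otherwise, $M$ is a pairing of its projections $M'$ and $M''$. By induction,
there are stored samples $\hat M'$ and $\hat M''$ with the same profiles and at
least the same values. Match the distinct members of $M'$ with those of $\hat M'$
so that states and multiplicities are preserved, and likewise for $M''$. The
matrix of $M$ then becomes a pairing of $\hat M'$ and $\hat M''$.
By~\eqref{eq:state}, it has the profile of $M$. So the algorithm finds some
pairing of $\hat M'$ and $\hat M''$ with this profile. Its value is the sum of
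the values of $\hat M'$ and $\hat M''$, which is at least the value of $M$.

The profile of a sample determines whether its members are distinct. Hence the
finalization step is correct.

For a piece $(t,0)$, the live assignments are the at most $N$ restrictions of
members of $t(I)$ to $X_t$. They have different states, so different samples have
different profiles. Thus each of the $O(|Q|)$ pieces stores at most $p_s(k)$
samples, and each merge applies Lemma~\ref{lem:pair} at most $p_s(k)^2$ times.
The total time is $2^{O(\sqrt{sk})}\poly(|Q|)$.
\end{proof}

\subsection{NP-Hardness}

With duplicates allowed, the query complexity of \Dsum{} is
polynomial~\cite{MPS25}. A hardness proof must therefore draw on distinctness. We
use the fact that a set of distinct grid cells with extremal row and column sums
has to be a staircase, so that only the cells on its boundary remain free. Deza
et al.~\cite{DLMO18} used a three-dimensional form of this fact for degree
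sequences of hypergraphs. We need only two dimensions, which keeps $k$ quadratic.

\begin{thm}\label{thm:sumhard}
Over the database $I_*$, \Dsum{} is $\np$-complete. More precisely,
\textsc{3-SAT} with $q$ clauses reduces in polynomial time to instances with
$k=O(q^2)$. Hence, under \textup{(H2)}, there is no $\varepsilon>0$ for which the
problem can be decided in time $2^{O(k^{1/2-\varepsilon})}\poly(|Q|,k)$.
\end{thm}

\begin{proof}
For membership, guess $k$ solutions. For hardness, take a formula with $q\ge1$
clauses. By standard padding, which changes $q$ by a constant factor, each clause
has three distinct variables.

\smallskip\noindent\emph{An exact cover instance.}
Let $U$ consist of the $q$ clauses and the $3q$ occurrences of variables. Order
the occurrences of each variable cyclically, and let $o^+$ be the successor of
$o$. For each clause and each of the seven assignments to its variables that
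satisfy it, create a set of size four. This set contains the clause. For each
occurrence $o$ in the clause, it contains $o$ if the variable is true, and $o^+$
if it is false.

An exact cover of $U$ selects one set per clause and thus gives each occurrence a
truth value. The occurrences of a variable are covered exactly once if and only
if these values agree. Indeed, if they disagree, some $o$ is false while $o^+$ is
true, and $o^+$ is covered twice. So the formula is satisfiable if and only if
there is an exact cover.

An \emph{incidence} is a pair of one of the $7q$ sets and one of its elements.
Number the incidences by $1,\dots,n$, where $n=28q$. Write $S(e)$ and $u(e)$ for
the set and the element of incidence $e$.

\smallskip\noindent\emph{A family with prescribed degrees.}
Let $k=n(n+1)-3q$. We define a set $V$ of \emph{features}, with masses $\mu$ and
targets $\tau$. Here $e$ ranges over $[n]$ and $u$ over $U$.
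\[
\begin{array}{l|cccc}
\text{feature}&r^+_e,\ c^-_e&r^-_e,\ c^+_e&u&g^+,\ g^-\\\hline
\text{mass}&1&1&6&6\\
\text{target}&e&n+1-e&1&n(n+1)/2-4q
\end{array}
\]
All targets lie in $[0,k/2)$, and
$\sum_v\mu_v\tau_v=2n(n+1)+24q+6n(n+1)-48q=8k$. Let $\mathcal H$ consist of the
following subsets of $V$, each of which has total mass $8$:
\begin{itemize}
\item the \emph{cell} $(\sigma,e,e')=\{g^\sigma,r^\sigma_e,c^\sigma_{e'}\}$, for
$\sigma\in\{+,-\}$ and $e,e'\in[n]$;
\item $a_S=\{r^+_e,r^-_e:S(e)=S\}$, for each set $S$;
\item $b_e=\{c^+_e,c^-_e,u(e)\}$, for each $e\in[n]$.
\end{itemize}
We claim that there is an exact cover if and only if there are $k$ distinct
members of $\mathcal H$ such that each feature $v$ lies in exactly $\tau_v$ of
them.

Given an exact cover, let $E$ be the set of its $4q$ incidences. Select $a_S$ for
its $q$ sets, and $b_e$ for $e\in E$. Also select the cells $(+,e,e')$ with
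$e'<e$, the cells $(-,e,e')$ with $e'>e$, and the cells $(\pm,e,e)$ with
$e\notin E$. These are $5q+n(n-1)+2(n-4q)=k$ members. Each $r^\sigma_e$ and
$c^\sigma_e$ gets all but one of its required occurrences from cells off the
diagonal. It gets the last one from $(\sigma,e,e)$ if $e\notin E$, and from
$a_{S(e)}$ or $b_e$ if $e\in E$. Each $u\in U$ occurs once, and each $g^\sigma$
occurs $n(n-1)/2+n-4q$ times, as required.

Conversely, take a selection that meets the targets. Let $x_e,y_e\in\{0,1\}$
indicate whether $a_{S(e)}$ and $b_e$ are selected. Let $C^\sigma\subseteq[n]^2$
be the set of selected cells of sign $\sigma$. Row $e$ of $C^+$ has $e-x_e$
cells, and column $e$ has $n+1-e-y_e$ cells. For $C^-$, these numbers are
$n+1-e-x_e$ and $e-y_e$. With $\Omega=\sum_{e'<e}(e-e')=\sum_ee(2e-n-1)$, we get
\[
\sum_{(e,e')\in C^+}(e-e')=\Omega-\sum_ee(x_e-y_e),\qquad
\sum_{(e,e')\in C^-}(e'-e)=\Omega+\sum_ee(x_e-y_e).
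\]
No cell is selected twice, so both left sides are at most $\Omega$. Hence both
equal $\Omega$. It follows that $C^+$ contains every cell with $e'<e$ and no cell
with $e'>e$. Counting row $e$ and column $e$ of $C^+$ again, we see that $x_e=1$
and $y_e=1$ are each equivalent to $(e,e)\notin C^+$. Thus $x_e=y_e$. Each
$u\in U$ has target $1$, so exactly one incidence $e$ with $u(e)=u$ has $y_e=1$,
and hence exactly one has $x_e=1$. The sets $S$ for which $a_S$ is selected
therefore form an exact cover. This proves the claim.

\smallskip\noindent\emph{The query.}
Take two binary trees, each with one leaf per incidence. The left tree has, for
each set $S$, a node whose leaves are the incidences of $S$. The right tree has,
for each $u\in U$, a node whose leaves are the incidences of $u$. Every node is a
variable with values in $\{0,+,-,a,b\}$. An atom on the two roots allows the
pairs $(+,+)$, $(-,-)$, $(a,0)$ and $(0,b)$. An atom on each inner node and its
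two children allows the triples $(\theta,\theta,0)$ and $(\theta,0,\theta)$ for
all five values $\theta$. So a value is handed down to one child. There is one
exception: at and below the node of a set $S$, the two triples with $\theta=a$
are replaced by $(a,a,a)$.

The solutions correspond bijectively to the members of $\mathcal H$. The root
pair $(\sigma,\sigma)$ selects one leaf in each tree, $(a,0)$ selects a set, and
$(0,b)$ selects an incidence. Whether the member contains a feature can be read
off a single variable. It contains
\begin{itemize}
\item $r^\sigma_e$ if and only if the left leaf $e$ has value $\sigma$ or $a$;
\item $c^\sigma_e$ if and only if the right leaf $e$ has value $\sigma$ or $b$;
\item $u$ if and only if the node of $u$ has value $b$;
\item $g^\sigma$ if and only if the left root has value $\sigma$.
\end{itemize}
Take $w$ and $\Phi$ from Lemma~\ref{lem:balance}. For each feature $v$, attach
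$w_v\le6k^2$ probes of the corresponding $0/1$-valued function. The result is an
ACQ over $I_*$ of polynomial size whose answers correspond bijectively to the
members of $\mathcal H$.

Consider $k$ distinct answers, and let $z_v$ be the number of them that contain
feature $v$. Their diversity is $\Phi(z)$, and $\sum_v\mu_vz_v=8k$. By
Lemma~\ref{lem:balance}, they reach $d=\Phi(\tau)$ if and only if $z=\tau$. By
the claim, this is possible if and only if the formula is satisfiable. The last
assertion of the theorem follows from $k^{1/2-\varepsilon}=O(q^{1-2\varepsilon})$
for $\varepsilon<1/2$.
\end{proof}

\subsection{Combined Complexity}

Algorithm~\ref{algo:sum} is doubly exponential in $N$. For large databases, we
combine the recurrence~\eqref{eq:rec} with the sieve over permutations for
counting tuples with distinct coordinates (see Li and Wan~\cite{LW10}). For the
lower bound, recall from~\cite{MPS25} that $f$ is \emph{ws-monotone} if
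$f(d_1,\dots,d_K)<f(d,\dots,d)$ whenever all $d_i$ are at most $d$ and one of
them is smaller. The sum and the minimum have this property.

\begin{thm}\label{thm:sumcombined}
\Dsum{} can be decided in time $N^k2^{O(\sqrt k)}\poly(|Q|,\log N)$. Under
\textup{(H1)}, for every ws-monotone aggregator, every fixed $k\ge2$ and every
$\varepsilon>0$, \DACQ{} cannot be decided in time
$N^{k-\varepsilon}|Q|^{O(1)}$.
\end{thm}

\begin{proof}
For a permutation $\pi$ of $[k]$, let $P_\pi(z)$ be the sum of
$z^{\sum_{i<j}\Delta_X(\gamma_i,\gamma_j)}$ over the $k$-tuples of solutions in
which $\gamma_i$ and $\gamma_{\pi(i)}$ agree on $X$ for all $i$. This univariate
polynomial has degree at most $mK$. To evaluate it, set all $z_{ij}=z$
in~\eqref{eq:rec}, and set $F_t(\bar\alpha)=0$ unless $\alpha_i$ and
$\alpha_{\pi(i)}$ agree on $X_t$ for all $i$. By interpolation, we obtain $P_\pi$
in time $N^k\poly(|Q|,k,\log N)$.

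The permutations that fix a $k$-tuple of answers form a group. This group is
trivial if the answers are distinct. Otherwise it contains a transposition, and
its signs add up to zero. Thus $\sum_\pi\operatorname{sgn}(\pi)P_\pi$ counts
exactly the tuples of solutions with distinct answers. We accept if it has a
monomial of degree at least $d$. The sign of $\pi$ and the polynomial $P_\pi$
depend only on the cycle type of $\pi$. There are $k!/\prod_bb^{n_b}n_b!$
permutations with $n_b$ cycles of length $b$ for each $b$. By
Lemma~\ref{lem:part}, it suffices to compute $2^{O(\sqrt k)}$ polynomials.

For the lower bound, split an instance of \RSS{} as in~\eqref{eq:digits}, now
into $k$ digits of base $B=\lceil(T+1)^{1/k}\rceil$. For each choice of carries,
build the path $\psi$ from the proof of Theorem~\ref{thm:lower}. In each triple
with label $i$, replace the middle entry $y$ by $(i+y)\bmod k$. Make the $n$
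middle variables free, and add one probe of the label. By ws-monotonicity, $k$
answers reach the threshold $f(n+1,\dots,n+1)$ if and only if they differ
pairwise on all free variables. This means that all $k$ labels occur and that the
$k$ words are equal. Indeed, if the bits at some position are not all equal, then
some label $i$ has bit $1$ while its cyclic successor has bit $0$, and their
entries coincide. So the threshold can be reached if and only if one accepted
word satisfies all $k$ equations. Since $N=O(nT^{1/k})$ and $|Q|=O(n)$, the claim
follows from Lemma~\ref{lem:rss}.
\end{proof}

\section{Diversity of Queries with Negation}\label{sec:neg}

Now allow negated atoms, subject to the condition that each variable also occurs
in a positive atom. A query has treewidth at most $\omega$ if there is a tree of
\emph{bags} of at most $\omega+1$ variables such that each literal fits into a
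bag and the bags containing any given variable form a subtree. Let $D$ be the
size of the active domain. For such queries, the bound
of~\cite[Section~5]{MPS25} is $D^{2k(\omega+1)}(m+1)^{2K}\poly(|Q|,k)$. Both
exponents can again be halved.

\begin{cor}\label{cor:neg}
Fix $\omega$. For conjunctive queries with negation of treewidth at most
$\omega$, and any polynomial-time aggregator, the diversity problem can be solved
in time $D^{k(\omega+1)}(m+1)^K\poly(|Q|,k,\log D)$. For the sum and a fixed
database, it can be solved in time $2^{O(\sqrt k)}\poly(|Q|)$. If $\omega\ge2$,
then Theorem~\ref{thm:sumhard} and, under \textup{(H1)}, part~1 of
Theorem~\ref{thm:lower} also hold for this class of queries.
\end{cor}

\begin{proof}
Compute a tree of $O(|Q|)$ such bags in polynomial time~\cite{Bod96}. Replace
each bag by a new atom. Its relation contains the at most $D^{\omega+1}$
assignments to the bag that satisfy all literals fitting into it. This gives an
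ACQ with the same answers, to which Theorems~\ref{thm:alg} and~\ref{thm:sumalg}
apply. The lower bounds carry over because the queries in our reductions have
treewidth at most two.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

We have halved both exponents in the running time of~\cite{MPS25} for diverse
answers to acyclic queries. Under (H1), the new exponent of the database size is
optimal, and that of the query size is optimal up to an additive constant. For
the sum in query complexity, requiring distinct answers turns a polynomial
problem into one that is $\np$-complete for some database, but solvable in time
$2^{O(\sqrt k)}\poly(|Q|)$ for every database.

Some gaps remain. We have not determined the additive constant in the exponent of
$|Q|$. Under (H2), only the power $1/2$ of $k$ is settled, and time
$2^{o(\sqrt k)}\poly(|Q|)$ is not excluded. It would also be useful to know
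whether the doubly exponential dependence on $N$ in Theorem~\ref{thm:sumalg} can
be avoided. Finally, our hardness results in query complexity use one expressive
database. A classification of the fixed databases over which \Dsum{} is
polynomial is left for future work.

\end{document}
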